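# The Price of a Single Vector: A Sharp Dimension Threshold for Randomized Multi-class Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters a single-vector multi-class classifier needs. RandomBoost gives each of $k$ classes a random matrix and learns one vector in $\mathbb R^n$. For $m$ examples with margin $\gamma$, we show that Gaussian matrices achieve margin $(1-\epsilon)\gamma/\sqrt{2k}$ at dimension $(1+o(1))k\tau^2/(\epsilon\gamma)^2$. Here $\tau^2$ is an explicit function with three regimes, lying between $2\ln(m\gamma^2)$ and $4\ln(m\gamma^2)$. In the limit of many classes and small margin, this threshold is exact, including its constant. Moreover, no other data-independent choice of matrices separates the data at an asymptotically smaller dimension. We also find the order of the margin for the ranking variant of RandomBoost, which the original analysis does not cover.

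## I. Introduction

Multi-class boosting usually learns one coefficient vector per class, which becomes costly when there are many classes. Paisitkriangkrai, Shen, Shi and van den Hengel [1] instead draw a matrix $P_r\in\mathbb R^{n\times T}$ for each class $r$. They score that class by $\langle v,P_rH(x)\rangle$, where $H(x)$ holds the responses of $T$ weak learners. Only the vector $v$ is learned.

Their main guarantee [1, Theorem 2] states that, if the data have margin $\gamma$ and
$$n>\frac{12}{3\alpha^2-2\alpha^3}\ln\frac{6m(k-1)}{\delta},$$
then with probability $1-\delta$ some $v$ has margin at least $\frac{1+\alpha}{1-\alpha}\frac{\gamma}{\sqrt{2k}}-\frac{2\alpha}{1-\alpha}$. They infer that $n$ need only be logarithmic in $k$. However, the bound is positive only if $\alpha=O(\gamma/\sqrt k)$. When $\gamma/\sqrt k$ is small, it yields margin $(1-\epsilon)\gamma/\sqrt{2k}$ at
$$n\approx\frac{32k}{\epsilon^2\gamma^2}\ln\frac{6m(k-1)}{\delta}.\tag{1}$$
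This leaves open how much of (1) is necessary, and whether better matrices could reduce it.

We make three contributions.

- We prove a single-vector margin theorem for all $m,k,\gamma$. Its leading term is at least eight times smaller than (1), and is smaller by an unbounded factor when $\ln(m\gamma^2)=o(\ln m)$. It also covers the non-negative weights used by the algorithm.
- We prove that this leading term is exact for many classes and small margin. For separability, the lower bound holds for *every* distribution of the matrices, including sparse, structured and correlated ones.
- We extend the analysis to the first method of [1], which boosts decision stumps on projected inputs. On data with linear margin $\gamma$, its worst-case margin has order $\gamma\sqrt{(\ln n)/k}$ over a wide range of $n$.

## II. Related work

We group the closest results by what the projection is required to preserve.

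*A fixed classifier.* Balcan, Blum and Vempala [3] study binary margins under projection. Shi et al. [2] give the multi-class and single-vector statements used in [1]. Kabán [4] sharpens the underlying dot-product estimates. Margin bounds derived in this way project a given classifier together with the data. We choose $v$ freely after the matrices are drawn, as training does.

*Separability of given data.* Bandeira, Mixon and Recht [6] use Gordon's theorem [5] to control separability after projection by a Gaussian width. Amelunxen et al. [7] show that such widths locate the transition for a given cone. Our upper bound follows this route. The remaining task is to find the largest width that multi-class data can produce.

*All inner products.* Alon and Klartag [8] preserve bipartite inner products among $M$ vectors to accuracy $\alpha$ in dimension $O(\alpha^{-2}\ln(2+\alpha^2M))$. Jain [9] obtains the same dimension for all distances with a linear map. For $m(k-1)$ constraints at accuracy $\gamma/\sqrt k$, these results already give the order $k\gamma^{-2}\ln(2+m\gamma^2)$, with unspecified constants and embeddings that may depend on the data. From [8] we borrow the combination of Gaussian correlation and concentration. To obtain the exact constant, we apply Royen's inequality [10] to all constraints of one example at once.

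The lower bounds in [8], [11] concern distances and inner products, which a separating embedding need not preserve. Shattering arguments, as in [12], do bound the dimension needed for separability, but miss the logarithmic factor. We are not aware of an earlier sharp threshold for the single-vector model.

**Notation.** There are $k\ge2$ classes and $m$ examples $(x,y)$, each with $H(x)\ne0$. The matrices $P_r$ are called *Gaussian* if all their entries are independent $\mathcal N(0,1/n)$. We let $R=[P_1,\dots,P_k]$ act on a $k\times T$ matrix $U$ with rows $U_r$ by $RU=\sum_rP_rU_r$. Matrices carry the Frobenius inner product, and $U$ is *centred* if its rows sum to zero. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $t_+=\max(t,0)$.

## III. Our approach

We keep both margins exactly as in [1]. All proofs are in the appendices.

**Definition 1 (Margins).** The data have margin $\gamma>0$ if there are unit vectors $w_1,\dots,w_k$ with $\langle w_y-w_r,H(x)\rangle\ge\gamma\|H(x)\|$ for all examples $(x,y)$ and all $r\neq y$. The margin of a single vector $v$ is
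$$M(v)=\min_{(x,y),\ r\ne y}\frac{\langle v,P_yH(x)\rangle-\langle v,P_rH(x)\rangle}{\|v\|\sqrt{\|P_yH(x)\|^2+\|P_rH(x)\|^2}}.$$
We say that $v$ *separates* the data if all the numerators are positive.

Put $N=\max(2,m\gamma^2)$ and
$$\tau=\begin{cases}\sqrt{2\ln N},&N\le k,\\ \sqrt{2\ln(N/k)}+\sqrt{2\ln k},&k\le N\le k^2,\\ 2\sqrt{\ln N},&N\ge k^2.\end{cases}$$

### A. Projecting the weak learners' outputs

**Theorem 1 (Single-vector Margin).** Let the data have margin $\gamma$, let the matrices be Gaussian, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. If
$$n\ge\frac1{\epsilon^2}\left(\frac{(\tau+4)\sqrt k}{\gamma}+2+\sqrt{8\ln\frac{2mk}\delta}\right)^2,\tag{2}$$
then with probability at least $1-\delta$ some $v$ has $M(v)>(1-\epsilon)\gamma/\sqrt{2k}$.

If $n$ is at least twice the bound (2), then with probability at least $1-\delta$ some $v\ge0$ has $M(v)>(1-\epsilon)\gamma/(2\sqrt k)$.

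The next theorem shows that the leading term of (2) cannot be reduced.

**Theorem 2 (Optimality).** Fix $\epsilon\in(0,1]$ and $\beta,\eta\in(0,1)$. Suppose that
$$k\to\infty,\qquad\gamma\to0,\qquad m\gamma^2\to\infty,\qquad k\le m^{1-\beta},\tag{3}$$
and that $n\le(1-\eta)k\tau^2/(\epsilon\gamma)^2$. There is a distribution on data sets with $m$ examples, margin $\gamma$ and $T=O(\gamma^{-2}\ln N)$ real-valued weak learners for which the following hold.

1. If $\epsilon=1$, the probability that some $v$ separates the data tends to zero, uniformly over all fixed $P_1,\dots,P_k\in\mathbb R^{n\times T}$.
2. For Gaussian matrices independent of the data, the probability that some $v$ has $M(v)>(1-\epsilon)\gamma/\sqrt{2k}$ tends to zero.

By averaging, every distribution of matrices in part 1 fails on some fixed data set. Also, under (3) and for fixed $\delta$, the bound (2) equals $(1+o(1))k\tau^2/(\epsilon\gamma)^2$. Together, the two theorems give the threshold.

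**Corollary 1 (Sharp Threshold).** Assume (3), and require success with probability at least $1/2$ on every data set of size $m$ and margin $\gamma$. The least dimension at which Gaussian matrices give margin above $(1-\epsilon)\gamma/\sqrt{2k}$ is
$$(1+o(1))\frac{k\tau^2}{\epsilon^2\gamma^2}.$$
The least dimension at which any data-independent distribution of matrices gives separability is $(1+o(1))k\tau^2/\gamma^2$.

### B. Projecting the original data

The ranking variant of [1] scores class $r$ by $F(P_rx)$, where $x\in\mathbb R^d$ and $P_r\in\mathbb R^{n\times d}$ is Gaussian. Let $F$ range over convex combinations of the stumps $z\mapsto\pm\operatorname{sign}(z_j-\theta)$, and set
$$M_{\rm rank}=\max_F\min_{(x,y),\ r\ne y}\big[F(P_yx)-F(P_rx)\big].$$
In this subsection, the margin of the data refers to $H(x)=x$.

**Theorem 3 (Ranking Margin).** Let $\gamma\le1$, $\delta\in(0,1)$ and $n_0=k\gamma^{-2}\ln(2mk/\delta)$. There is an absolute constant $L\ge1$ such that the following hold.

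1. If the data have margin $\gamma$, $1\le t\le\sqrt k$ and $n\ge Le^{t^2}n_0$, then $M_{\rm rank}\ge t\gamma/(L\sqrt k)$ with probability at least $1-\delta$.
2. If $m\ge k/\gamma^2$, there is a data set of margin $\gamma$ on which, for each $n$, $M_{\rm rank}\le4\gamma\sqrt{\ln(4n/\delta)/k}$ with probability at least $1-\delta$.

For fixed $\delta$ and $(eLn_0)^2\le n\le e^k$, take $t^2=\frac12\ln n$. The worst-case margin is then $\Theta(\gamma\sqrt{(\ln n)/k})$.

### C. Discussion

**The three regimes.** Informally, training can repair about $k/\gamma^2$ constraints, so only noise levels that occur more often than this matter. Suppose that noise lowers the correct score by $a$ and raises a wrong score by $b$. There are $m$ correct scores and about $mk$ pairs, which gives $a^2\le2(\ln(N/k))_+$ and $a^2+b^2\le2\ln N$. The largest possible $a+b$ is $\tau$. The same optimization occurs in Derrida's generalized random energy model [13].

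**Dependence on the number of classes.** Theorem 2 holds along every sequence satisfying (3). Its lower bound therefore applies once $k$, $1/\gamma$ and $N$ exceed a constant depending on $\epsilon,\beta,\eta$. In particular, for a small fixed $\gamma$ and $m=k^2$, every choice of random matrices needs $n=\Omega(k\ln k)$. The logarithmic growth suggested in [1] is thus impossible in the worst case.

## IV. Conclusion

We have found the exact leading term of the dimension needed by a single-vector classifier with many classes, and have shown that independent Gaussian matrices are asymptotically optimal for separability. As in the theorem of [1], the weak learners in Theorems 1 and 2 are fixed before the matrices are drawn. The upper bound holds for all parameters, but we do not claim that its constant is sharp outside (3).

## Appendix A: Proof of Theorem 1

Below, $g$ is a standard Gaussian vector, $\omega(V)=\mathbb E\max_{v\in V}\langle g,v\rangle$ and $\ell=\ln N$. We use the following known facts.

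- **(G1) Concentration** [14]. A 1-Lipschitz function of $g$ has variance at most one. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$. Applied to the distance from a closed set $K$, this gives $\mathbb E\operatorname{dist}(g,K)\le\sqrt{2\ln(1/\Pr(g\in K))}$. A standard normal $\xi$ satisfies $\Pr(|\xi|>t)\le e^{-t^2/2}$.
- **(G2) Correlation** [10]. For closed, convex, origin-symmetric sets $K_i$, we have $\Pr(g\in\bigcap_iK_i)\ge\prod_i\Pr(g\in K_i)$.
- **(G3) Comparison** [5], [14]. Let $\Gamma$ be a $p\times q$ standard Gaussian matrix, and let $S\subset\mathbb R^q$ and $V\subset\mathbb R^p$ be compact sets of unit vectors. Then
$$\mathbb E\min_{u\in S}\max_{v\in V}\langle v,\Gamma u\rangle\ge\omega(V)-\omega(S),\qquad\mathbb E\|\Gamma\|_{\rm op}\le\sqrt p+\sqrt q.$$
Both random variables are 1-Lipschitz in $\Gamma$.

*Proof.* Put $h_i=H(x_i)/\|H(x_i)\|$, and let $\mathcal C$ be the convex hull of the matrices $(e_{y_i}-e_r)h_i^\top$ with $r\ne y_i$. The matrix $W$ with rows $w_r$ has norm $\sqrt k$, and $\langle W,\Lambda\rangle\ge\gamma$ for $\Lambda\in\mathcal C$. Hence $\|\Lambda\|_F\ge\gamma/\sqrt k$ on $\mathcal C$. Let $S=\{\Lambda/\|\Lambda\|_F:\Lambda\in\mathcal C\}$.

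For independent standard normals $\xi_1,\dots,\xi_k$, write $q(t)=\Pr(\max_r|\xi_1-\xi_r|\le t)$. Each set
$$K_i=\{U:|\langle U_{y_i}-U_r,h_i\rangle|\le t\text{ for all }r\}$$
has Gaussian measure $q(t)$. By (G2), $K=\bigcap_iK_i$ has measure at least $q(t)^m$. Comparing $g$ with its nearest point in $K$ gives
$$\langle g,\Lambda\rangle\le t+\operatorname{dist}(g,K)\|\Lambda\|_F\qquad(\Lambda\in\mathcal C).$$
By (G1), with $t$ chosen as in Lemma 1 below,
$$\omega(S)\le\frac{t\sqrt k}\gamma+\sqrt{2m\ln\frac1{q(t)}}\le\frac{(\tau+4)\sqrt k}\gamma.$$

Let $u=\sqrt{2\ln(2mk/\delta)}$, and let $V$ be the unit sphere of $\mathbb R^n$, so that $\omega(V)\ge\sqrt n-1$. Condition (2) gives
$$\omega(V)-\omega(S)-u\ge(1-\epsilon)\sqrt n+u>(1-\epsilon)(\sqrt n+u).$$
By (G1) and (G3), with probability at least $1-\delta$ we have both
$$\min_{\Lambda\in\mathcal C}\max_{v\in V}\langle v,R\Lambda\rangle>\frac{(1-\epsilon)\gamma}{\sqrt k}\Big(1+\frac u{\sqrt n}\Big),\qquad\max_{i,r}\|P_rh_i\|\le1+\frac u{\sqrt n}.$$
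The minimax theorem provides one $v\in\operatorname{conv}V$ that satisfies the first inequality for all $\Lambda\in\mathcal C$. Since $\|v\|\le1$, the claim follows.

For non-negative weights, let $V$ be the set of non-negative unit vectors. Then $\max_{v\in V}\langle g,v\rangle\ge\|g_+\|-|g_1|$, so $\omega(V)\ge\sqrt{n/2}-2$. With $n$ doubled, the same argument loses only a factor $\sqrt2$ in the margin. ∎

**Lemma 1.** Some $t>0$ satisfies $t+\sqrt{2(N/k)\ln(1/q(t))}\le\tau+4$.

*Proof.* We use $-\ln(1-z)\le2z$ for $0\le z\le1/2$.

If $N\le6k$, take $t=\sqrt{2\ell}+1\le\tau+1$. Then $q(t)\ge\Pr(|\xi_1|\le1)(1-1/N)^k$, so $(N/k)\ln(1/q(t))\le4.4$. The square root is less than 3.

If $N\ge k^2$, take $t=\tau$. By (G2), $q(t)\ge(1-1/N)^k$, and the square root is at most 2.

If $6k<N<k^2$, take $t=\tau=a+b$, where $a=\sqrt{2\ln(N/k)}\le b=\sqrt{2\ln k}$. With $X=-\xi_1$ and $r\neq1$,
$$\Pr(\xi_r+X>t,\ X\le a)\le\mathbb E\,e^{b(\xi_r+X-t)+(b-a)(a-X)}=e^{-(a^2+b^2)/2}=1/N.$$
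Also $\Pr(X>a)\le k/(2N)$. Symmetry and a union bound give $1-q(t)\le3k/N$. The square root is therefore at most $\sqrt{12}$. ∎

## Appendix B: Proof of Theorem 2

The idea is to find a non-negative combination of the constraints that no available classifier can make large. We use three lemmas, which are stated and proved afterwards. "With high probability" means with probability $1-o(1)$. Implied constants depend only on $\epsilon,\beta,\eta$.

*Proof.* **The data.** Choose $\sigma\in(0,1/4)$ such that
$$(1+2\sigma/\epsilon)^2(1-\eta)<(1-2\sigma)^3,\tag{4}$$
and also $\sigma<1-\epsilon$ if $\epsilon<1$. Set
$$\kappa=(1+\sigma)\gamma,\qquad T=\lceil32\ell/(\sigma\gamma)^2\rceil,\qquad s=\lfloor m/(2k)\rfloor.$$
From (3),
$$\gamma^2T=\Theta(\ell),\qquad\ln m+\gamma^{-2}=o(T),\qquad s\ge N^\beta/4,\qquad T/s=\Theta(k\ell/N).\tag{5}$$

Draw independent standard Gaussian vectors $z_y,g_{yj}\in\mathbb R^T$ for $y\le k$ and $j\le s$. Let $c_y=z_y-\bar z$, where $\bar z$ is the mean of the $z_y$. Let $Z$ and $C$ have rows $z_y$ and $c_y$.

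Class $y$ receives the $2s$ response vectors $\kappa c_y\pm g_{yj}$, and examples are repeated to reach size $m$. A common rescaling would put all responses in $[-1,1]$ without changing any margin. By Lemma 2, the data have margin $\gamma$ with high probability. Conditioning on this event changes the probabilities below by $o(1)$.

**The obstruction.** Fix the matrices. For $v\in\mathbb R^n$, let $U(v)$ be the matrix with rows $P_r^\top v$, with the mean row subtracted. Centring does not change score differences. The matrices $U(v)$ form a subspace $\mathcal L$ of dimension at most $n$. Let $G$ be the orthogonal projection of $C$ onto $\mathcal L$.

Put $\rho=\sqrt\ell$ if $k\le\ell^2$, and $\rho=1$ otherwise. With high probability, Lemma 4 gives a combination of the constraints, over the labelled responses $(h,y)$,
$$\Lambda=\sum_{(h,y),\ r\ne y}\lambda_{h,r}(e_y-e_r)h^\top=\kappa C-(\epsilon+2\sigma)\gamma G+\Delta,\tag{6}$$
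with $\lambda\ge0$, $\sum\lambda_{h,r}=(1+o(1))k$ and $\|\Delta\|_F=o(\rho\sqrt k)$. Since $\langle U,G\rangle=\langle U,C\rangle$ for $U\in\mathcal L$,
$$\langle U,\Lambda\rangle=(1-\epsilon-\sigma)\gamma\langle U,C\rangle+\langle U,\Delta\rangle\qquad(U\in\mathcal L).\tag{7}$$

**Part 1.** Suppose that $\epsilon=1$ and that $v$ separates the data. Then $U=U(v)$ is non-zero and $\langle U,\Lambda\rangle\ge0$. Lemma 3 gives $\kappa\langle U,C\rangle\ge\rho\sqrt k\|U\|_F/4$. The right side of (7) is therefore negative, a contradiction.

**Part 2.** By part 1, we may assume that $\epsilon<1$ and $n\ge k\tau^2/(2\gamma^2)$. Then $\ln(mk)=o(n)$ and $kT=O(n)$. By (G1) and (G3), with high probability
$$\|R\|_{\rm op}=O(1),\qquad\|RC\|=(1+o(1))\sqrt{kT},\qquad\|P_rh\|=(1+o(1))\sqrt T,$$
the last uniformly over all classes and responses.

Let $v$ be a unit vector with $M(v)>0$, and let $U=U(v)$. Then $\|U\|_F=O(1)$, so $\langle U,\Delta\rangle=o(\gamma\sqrt{kT})$. As $C$ is centred, $\langle U,C\rangle=\langle v,RC\rangle$. Equations (6) and (7) give
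$$(1-o(1))\,k\sqrt{2T}\,M(v)\le\langle U,\Lambda\rangle\le(1-\epsilon-\sigma+o(1))\,\gamma\sqrt{kT}.$$
Hence $M(v)<(1-\epsilon)\gamma/\sqrt{2k}$. ∎

**Lemma 2.** With high probability, the data have margin $\gamma$.

*Proof.* Fix $r$, and condition on all the $g_{yj}$ and all the $z_y$ with $y\neq r$. There are at most $m$ such vectors. Let $K_r$ be the set of $u$ with $|\langle u,f\rangle|\le\sqrt{2\ell}\,\|f\|$ for each such vector $f$. By (G2), its measure is at least $(1-1/N)^m\ge e^{-2/\gamma^2}$. By (G1), with high probability every $z_r$ lies within $2/\gamma+2\sqrt{\ln k}=o(\sqrt T)$ of $K_r$. Let $w_r$ be the nearest point of $K_r$, normalized to unit length.

With high probability, all the $z_y$ and $g_{yj}$ have norm $(1+o(1))\sqrt T$, and $\|\bar z\|=o(\sqrt T)$. So every response $h$ has norm $(1+o(1))\sqrt T$. For $r\neq y$,
$$\langle w_y-w_r,c_y\rangle=(1+o(1))\sqrt T,\qquad|\langle w_y-w_r,g_{yj}\rangle|\le(2+o(1))\sqrt{2\ell}.$$
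Since $2\sqrt{2\ell/T}\le\sigma\gamma/2$, each response of class $y$ satisfies $\langle w_y-w_r,h\rangle/\|h\|\ge(1+\sigma/2-o(1))\gamma$. ∎

**Lemma 3.** With high probability, every centred $U$ whose rows classify the data correctly satisfies $\kappa\langle U,C\rangle\ge\rho\sqrt k\|U\|_F/4$.

*Proof.* Write $\mu=\kappa\langle U,C\rangle/k$. Since both signs occur in the data,
$$|\langle U_y-U_r,g_{yj}\rangle|\le\kappa\langle U_y-U_r,c_y\rangle\qquad\text{for all }y,r,j.\tag{8}$$
For each fixed $r$, the right side has average $\mu$ over $y$. Averaging over $r$ as well, Jensen's inequality gives $\operatorname{avg}_{y,j}|\langle U_y,g_{yj}\rangle|\le\mu$. Hence $\operatorname{avg}_{y,j}|\langle U_r,g_{yj}\rangle|\le2\mu$ for every $r$.

Apply (G1) and (G3) with $S$ the unit sphere of $\mathbb R^T$ and $V=\{\pm(ks)^{-1/2}\}^{ks}$. With high probability, every unit vector $u$ has
$$\operatorname{avg}_{y,j}|\langle u,g_{yj}\rangle|\ge\sqrt{2/\pi}-2\sqrt{T/(ks)}\ge1/2.$$
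Thus $\|U_r\|\le4\mu$ for all $r$, which settles the case $\rho=1$.

If $k\le\ell^2$, we use an estimate of Gluskin's type [15]. Here $s/T=N^{1-o(1)}$. Take $T$ disjoint blocks of $\lfloor s/T\rfloor$ indices. Let $V\subset\mathbb R^s$ consist of the vectors with one entry $T^{-1/2}$ in each block and zeros elsewhere. Then $\omega(V)=(1-o(1))\sqrt{2T\ell}$.

By (G1), (G3) and a union bound over $y$, with high probability $\max_j\langle u,g_{yj}\rangle\ge\sqrt\ell$ for all $y$ and all unit $u$. Now (8) gives $\sqrt\ell\,\|U_y-U_r\|\le\kappa\langle U_y-U_r,c_y\rangle$. Averaging over $y$ yields $\sqrt\ell\,\|U_r\|\le\mu$ for all $r$. ∎

**Lemma 4.** With high probability, uniformly in $\mathcal L$, there is a representation (6) with $\lambda\ge0$, $\sum\lambda_{h,r}=(1+o(1))k$ and $\|\Delta\|_F=o(\sqrt k)+O(\sqrt\ell)$. In particular, $\|\Delta\|_F=o(\rho\sqrt k)$.

*Proof.* We reweight the noise vectors so that their mean supplies the term $Q=(\epsilon+2\sigma)\gamma G$. A truncated second moment controls the fluctuations. Put $\nu=\sigma^3/2$ and $\zeta=\min(\nu,\beta)/10$.

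**Step 1: the rows of $Q$ are almost orthogonal.** Since $\mathcal L$ consists of centred matrices, $G$ is also the projection of $Z$. So $\|G\|_F^2$ is chi-squared with at most $n$ degrees of freedom. By (4), with high probability
$$\|Q\|_F^2\le(1-2\sigma)^3k\tau^2.\tag{9}$$

Moreover, $\mathbb E[Z\mid G]=G$. By Jensen's inequality and (G3), any fixed $D$ rows of $G$ have expected operator norm at most $\sqrt D+\sqrt T$. This norm is 1-Lipschitz in $Z$. For any constant $D$, (G1) and (5) show that with high probability:

- $\|G\|_{\rm op}\le2(\sqrt k+\sqrt T)$;
- every set of at most $D$ rows of $G$ has operator norm at most $2\sqrt T$;
- $\|c_y\|\le2\sqrt T$ for all $y$.

Call $y$ and $r$ *neighbours* if $y=r$ or $|\langle Q_y,Q_r\rangle|>\sigma^2\zeta\ell$. If $y$ had $D$ neighbours other than itself, the second property would give
$$D\sigma^4\zeta^2\ell^2\le(36\gamma^2T)^2=O(\ell^2).$$
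We choose the constant $D$ large enough to rule this out, and condition on any $Z$ that has these properties and (9). Every class then has $O(1)$ neighbours, and $\|Q_y\|$ and $\kappa\|c_y\|$ are $O(\sqrt\ell)$.

**Step 2: splitting the rows.** Write $\tau=a_0+b_0$, where
$$a_0^2=\min\{2(\ln(N/k))_+,\ell\},\qquad b_0^2=2\ell-a_0^2.$$
Set $b=(1-\sigma)b_0$ and $J=\max(1,e^{b^2/2}/k)$. We distinguish two cases.

- *Case I: $a_0\ge\sigma\sqrt\ell$.* Set $a=(1-\sigma)a_0$. Then $a^2/2\le\ln(N/k)-\nu\ell$ and $(a^2+b^2)/2\le(1-\sigma)\ell$. Hence $e^{a^2/2}J\le N^{1-\nu}/k$.
- *Case II: $a_0<\sigma\sqrt\ell$.* Set $a=0$. Then $e^{b^2/2}\le N^{1-\sigma}\le k$, so $J=1$.

In both cases $a\le b$ and $a+b\ge(1-2\sigma)\tau$. Because $a\le b$, every $t\ge0$ satisfies
$$(t-a)_+\le b+\frac{t^2-(a+b)^2}{2(a+b)}.$$
Together with (9), this shows that the numbers $d_y=(\|Q_y\|-a)_+/b$ have mean $\bar d\le1-\sigma$. Define a probability vector by $p_y=(d_y+1-\bar d)/k$. It satisfies $\sigma\le kp_y=O(1)$.

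Let $A_y$ be the nearest point to $Q_y$ in the ball of radius $a$, and let $B_y=(Q_y-A_y)/(kp_y)$. Then
$$Q_y=A_y+kp_yB_y,\qquad\|A_y\|\le a,\qquad\|B_y\|\le b.$$
The vectors $A_y$ and $B_y$ are multiples of $Q_y$, with coefficients in $[0,1]$ and $[0,1/\sigma]$ respectively. So, for non-neighbours $y$ and $r$,
$$|\langle A_y,B_r\rangle|\le\zeta\ell,\qquad|\langle B_y,B_r\rangle|\le\zeta\ell.\tag{10}$$
Let $\bar A$ be the mean of the $A_y$. Then $\|\bar A\|\le\|Q\|_{\rm op}/\sqrt k=O(\gamma+\sqrt{\ell/k})$. Since $Q$ is centred, $\sum_rp_rB_r=-\bar A$.

**Step 3: a shifted distribution with the required mean.** For each $y$, let $\mathbb E_y$ refer to the following experiment. Draw $r$ and $r'$ independently from $p$. Put $\theta_1=B_r$, and put $\theta_2=-A_y$ in Case I or $\theta_2=-B_{r'}$ in Case II. Let $\theta=\theta_1+\theta_2$ and $g=\theta+g_0$, where $g_0$ is an independent standard Gaussian vector. Define
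$$Y=\begin{cases}(e_y-e_r)(\kappa c_y+g)^\top&\text{in Case I},\\[2pt] \frac12(e_y-e_r)(\kappa c_y+g)^\top+\frac12(e_y-e_{r'})(\kappa c_y-g)^\top&\text{in Case II}.\end{cases}$$
In Case I, using $\sum_yc_y=0$, row $u$ of $\sum_y\mathbb E_yY$ is
$$(\kappa c_u-\bar A-A_u)-kp_u(B_u-\bar A)=\kappa c_u-Q_u+(kp_u-1)\bar A.$$
In Case II all the $A_y$ vanish, and this row is $\kappa c_u-kp_uB_u=\kappa c_u-Q_u$. Thus, in both cases,
$$\Big\|\sum_y\mathbb E_yY-(\kappa C-Q)\Big\|_F=O(\gamma\sqrt k+\sqrt\ell).\tag{11}$$

**Step 4: truncation.** Let $\varphi_\theta(g)=\exp(\langle\theta,g\rangle-\|\theta\|^2/2)$, the density of $\mathcal N(\theta,I)$ relative to $\mathcal N(0,I)$. Let $\Phi(g)=\sum_up_u\varphi_{B_u}(g)$. Let $\Omega$ be the event that:

- (a) no class is a neighbour of two entries of the list $(y,r,r')$;
- (b) $\varphi_{\theta_i}(g)\le e^{\|\theta_i\|^2/2}N^{2\zeta}$ for $i=1,2$;
- (c) $\Phi(g)$ and $\Phi(-g)$ are at most $JN^{4\zeta}$.

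Condition (a) fails with probability $O(1/k)$. Fix $r,r'$ satisfying it. Then $y,r,r'$ are distinct and pairwise non-neighbours. For any fixed vector $f$ of norm at most $b\le\sqrt{2\ell}$,
$$\Pr(|\langle f,g_0\rangle|>\zeta\ell)\le N^{-\zeta^2/4}.\tag{12}$$
By (10) and (12), condition (b) fails with probability at most $2N^{-\zeta^2/4}$.

For (c), first consider the classes $u$ that neighbour none of $y,r,r'$. Each has $\mathbb E\varphi_{B_u}(\pm g)=e^{\pm\langle B_u,\theta\rangle}\le N^{2\zeta}$. By Markov's inequality, they contribute at most $N^{3\zeta}$ to $\Phi(\pm g)$, except with probability $2N^{-\zeta}$.

There are $O(1)$ other classes $u$. By (a) and (10), each has $|\langle B_u,\theta\rangle|\le b\|B_u\|+2\zeta\ell$. Outside the events in (12), each therefore has $\varphi_{B_u}(\pm g)\le e^{b^2/2}N^{3\zeta}$. Together they contribute $O(JN^{3\zeta})$.

Consequently, for every $y$, the event $\Omega$ fails with probability at most $\delta_0=O(1/k+N^{-\zeta^2/4})$.

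This truncation changes the mean only slightly. Indeed, $\|\kappa c_y\pm\theta\|^2=O(\ell)$, so for $\|U\|_F=1$,
$$\sum_y\mathbb E_y\langle U,Y\rangle^2\le O(\ell)\sum_{y,r}p_r\|U_y-U_r\|^2=O(\ell).$$
Applying the Cauchy–Schwarz inequality and taking the supremum over $U$ gives
$$\Big\|\sum_y\mathbb E_y[Y1_{\Omega^c}]\Big\|_F=O(\sqrt{k\delta_0\ell})=O(\sqrt\ell)+o(\sqrt k).\tag{13}$$

**Step 5: passing to the actual examples.** Define
$$X_y(g)=\sum_{r,r'}p_rp_{r'}\varphi_\theta(g)1_\Omega Y,\qquad F_y(g)=\sum_{r,r'}p_rp_{r'}\varphi_\theta(g)1_\Omega,\qquad\Lambda=\frac1s\sum_{y,j}X_y(g_{yj}).$$
Then $\Lambda$ is a non-negative combination of the constraints, with total weight $s^{-1}\sum_{y,j}F_y(g_{yj})$. By change of measure, $\mathbb E\Lambda=\sum_y\mathbb E_y[Y1_\Omega]$, and the expected total weight is $(1-o(1))k$. For standard Gaussian $g$, the same change of measure gives
$$\mathbb EF_y(g)\le1,\qquad\mathbb E\big[F_y(g)\|g\|^2\big]=O(T).\tag{14}$$
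On $\Omega$, inequality (10) gives $\varphi_\theta\le N^\zeta\varphi_{\theta_1}\varphi_{\theta_2}$.

In Case I, conditions (b) and (c) imply $F_y\le e^{a^2/2}JN^{7\zeta}\le N^{1-\nu+7\zeta}/k$. Also $\|X_y\|_F\le\sqrt2F_y\|\kappa c_y+g\|$. By (14),
$$\mathbb E\|X_y\|_F^2=O(TN^{1-\nu+7\zeta}/k).$$

In Case II, $F_y\le N^\zeta\Phi(g)\Phi(-g)$, and $F_y$ vanishes unless (c) holds. Hence $F_y\le N^{9\zeta}$. Write $X_y=f\,(\kappa c_y)^\top+f'g^\top$, where $\|f\|\le2F_y$ and
$$f'=\tfrac12\sum_{r,r'}p_rp_{r'}\varphi_\theta1_\Omega\,(e_{r'}-e_r).$$
Clearly $\|f'\|_1\le F_y$. To bound one coordinate of $f'$, use (b) for the fixed index and (c) for the summed index. This gives
$$\|f'\|_\infty\le\max_up_u\,e^{b^2/2}N^{7\zeta}=O(N^{1-\nu+7\zeta}/k).$$
Since $\|f'\|^2\le\|f'\|_\infty\|f'\|_1$, (14) yields
$$\mathbb E\|X_y\|_F^2=O(\ell N^{9\zeta}+TN^{1-\nu+7\zeta}/k).$$

In either case, independence and (5) give
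$$\mathbb E\|\Lambda-\mathbb E\Lambda\|_F^2\le\frac1s\sum_y\mathbb E\|X_y\|_F^2=O\big(k\ell(N^{9\zeta-\beta}+N^{7\zeta-\nu})\big)=o(k).$$
The total weight likewise has variance at most $(k/s)\sup_{y,g}F_y(g)=o(k)$. Chebyshev's inequality, together with (11) and (13), completes the proof. None of these bounds depends on $\mathcal L$. ∎

## Appendix C: Proof of Theorem 3

*Proof.* **Part 1.** We reweight random features, in the spirit of Rahimi and Recht [16]. Only stumps with threshold zero are used, so we may assume that $\|x\|=1$.

Let $\Gamma_j$ be the standard Gaussian $k\times d$ matrix formed from the $j$-th rows of $\sqrt nP_1,\dots,\sqrt nP_k$. Let $W$ have rows $w_r$, and put $\xi_j=\langle\Gamma_j,W\rangle/\sqrt k$. Define
$$I=\{j:t\le\xi_j\le2t\},\qquad F(z)=\frac1{|I|}\sum_{j\in I}\operatorname{sign}(z_j).$$
The $\xi_j$ are independent standard normals, so each index belongs to $I$ with probability $\Omega(e^{-t^2})$. By a Chernoff bound, $|I|\ge L'n_0$ with probability at least $1-\delta/2$. Here $L'$ can be made as large as we wish by increasing $L$.

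Condition on all the $\xi_j$. For an example $(x,y)$, put $u_r=\langle w_r,x\rangle/\sqrt k$. Then $\sqrt n(P_rx)_j$ has law $\mathcal N(\xi_ju_r,1-u_r^2)$. Its expected sign is $\psi_j(u_r)$, where
$$\psi_j(u)=\sqrt{2/\pi}\int_0^{\xi_ju/\sqrt{1-u^2}}e^{-z^2/2}\,dz.$$
For $j\in I$ and $|u|\le1/\sqrt k$, the upper limit has absolute value at most $2\sqrt2$. Hence $\psi_j'(u)\ge2c_0t$, where $c_0=e^{-4}/\sqrt{2\pi}$.

Since $u_y-u_r\ge\gamma/\sqrt k$, the difference $F(P_yx)-F(P_rx)$ has conditional mean at least $2c_0t\gamma/\sqrt k$. It is an average of $|I|$ independent terms in $[-2,2]$. By Hoeffding's inequality, it falls below $c_0t\gamma/\sqrt k$ with probability at most
$$\exp\big(-|I|c_0^2t^2\gamma^2/(8k)\big)\le\delta/(2mk),$$
provided that $L'\ge8/c_0^2$. A union bound proves part 1.

**Part 2.** Let $s=\lfloor\gamma^{-2}\rfloor$. Take $ks$ orthonormal examples, with $s$ in each class, and repeat examples to reach size $m$. The normalized class sums give margin $1/\sqrt s\ge\gamma$. Fix one wrong class $r_i$ for each distinct example $x_i$.

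For each coordinate $j$, both $\{(P_{y_i}x_i)_j\}_i$ and $\{(P_{r_i}x_i)_j\}_i$ consist of $ks$ independent draws from $\mathcal N(0,1/n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], each empirical distribution function is uniformly within $\alpha$ of the true one, except with probability $2e^{-2ks\alpha^2}$. Take $\alpha^2=\ln(4n/\delta)/(2ks)$ and apply a union bound over the $2n$ samples.

With probability at least $1-\delta$, every stump $h$ then satisfies
$$\operatorname{avg}_i\big[h(P_{y_i}x_i)-h(P_{r_i}x_i)\big]\le4\alpha\le4\gamma\sqrt{\ln(4n/\delta)/k}.$$
The same holds for convex combinations of stumps, and the minimum over examples is at most the average. ∎
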